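# Conditioning on the Whole Genome: Optimal Estimation of Conditional Graphical Models in Experimental Crosses

Claude

*Autonomous unpublished manuscript*

A conditional graphical model describes the network that remains among $p$ genes once the effects of $q$ genetic markers are removed. Existing theory requires these effects to be sparse or smooth, or else limits $q$ in terms of the sample size $n$. We show that an experimental cross needs none of these restrictions. If the genome has $m$ chromosomes and the effects form an arbitrary polynomial of degree $r$, an explicit estimator recovers the conditional precision matrix at the entrywise rate $(m^r\log p/n)^{1/2}$. This holds for every $q$, without knowledge of the recombination law. For arbitrary interactions among $r$ chromosomes, $m^r$ becomes $m^{2r-1}$. Both rates are minimax for dense marker maps. For standard recombination laws we also find the minimax rate at every marker density, and the exact asymptotic cost of conditioning. Under Haldane's model, removing the additive effects of every locus in a genome of $L$ Morgans multiplies the required sample size by exactly $1+L$. Least squares multiplies it by $e^L$.

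KEY WORDS: Epistasis; Gaussian graphical models; Local asymptotic minimaxity; Polynomial kernel; Recombination; Residual covariance; U-statistics.

## 1. INTRODUCTION

Two genes can be correlated merely because the same genetic variants regulate both. Li, Chun, and Zhao (2012) proposed to separate this from direct dependence by a conditional Gaussian graphical model. Let $\mathbf Y=(Y^1,\ldots,Y^p)^{\mathsf T}$ be expression levels and $\mathbf X$ a vector of $q$ markers, and suppose

$$\mathbf Y=\mathbf f(\mathbf X)+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\boldsymbol\Sigma),\qquad \boldsymbol\varepsilon\perp\!\!\!\perp\mathbf X. \tag{1}$$

The edge set $E$ consists of the pairs $a\ne b$ at which $\boldsymbol\Theta=\boldsymbol\Sigma^{-1}$ is nonzero. Those authors argued that sparsity should be asked of $\boldsymbol\Theta$ only, because $\mathbf f$ is a nuisance. Their theory covers polynomial $\mathbf f$ with $q$ fixed. In a cross of 135 mice typed at 1,065 markers, they conditioned on two or five selected markers and noted that the selection can matter. We ask whether one can condition on all of them.

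Later work is discouraging on this point. Yin and Li (2011), Cai et al. (2013), and Chen et al. (2016) allow large $q$ but assume sparse linear effects. For dense linear effects and Gaussian predictors with known covariance, the minimax rate for the residual variance is $n^{-1/2}+q^{1/2}/n$ (Dicker 2014; Verzelen and Gassiat 2018). Consistency therefore fails when $q\gg n^2$, and it fails much sooner if the covariance is unknown (Kong and Valiant 2018). In nonparametric regression on continuous predictors, the rate $n^{-1/2}$ requires smoothness of at least a quarter of the dimension. See Shen et al. (2020), Aronow and Lopatto (2026), and Dobriban et al. (2026).

These barriers disappear in the designs for which model (1) was proposed. For a cross with $m$ chromosomes we prove three results.

1. For polynomial effects of degree $r$, edges of strength $C(m^r\log p/n)^{1/2}$ can be recovered, whatever the number of markers. If $\mathbf f$ is a sum of arbitrary functions of $r$ chromosomes each, the same is true with $m^{2r-1}$. Neither rate can be improved for dense maps.
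2. For polynomial effects, the squared minimax rate for an entry of $\boldsymbol\Sigma$ is
$$\rho_n^2=\min_{0\le k\le r}\frac{m^k}{n}\Big(1+\frac{q^{\,r-k}}{n}\Big). \tag{2}$$
We prove this for every $r$ under complete crossover interference, and for the linear and quadratic kernels under Haldane's model.
3. When every locus is typed, we find the best attainable asymptotic variance. For additive effects under Haldane's model, it is $1+L$ times the variance attainable with $\mathbf f$ known.

Our strategy is to extrapolate. In an individual with no crossovers, all markers on a chromosome coincide, so the regression has only $m$ predictors. Such individuals are exponentially rare and usually absent from the sample. However, the second moments of $\mathbf Y$ are polynomials of low degree in a parameter governing recombination. Their values at zero recombination can thus be reached by reweighting the individuals we do observe.

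Several ingredients are borrowed. Extrapolating a nuisance to zero underlies the method of Cook and Stefanski (1994). Our weight is a truncated expansion of a likelihood ratio, as used for network experiments by Cortez-Rodriguez, Eichhorn, and Yu (2023). The U-statistic follows Bickel and Ritov (1988) and resembles the regression of Haseman and Elston (1972), although our effects are fixed. The lower bounds trade noise for a rough random mean, as in Wang et al. (2008).

Section 2 expresses $\boldsymbol\Sigma$ through a number of moments that does not depend on $q$. Sections 3 and 4 estimate $\boldsymbol\Sigma$ and the graph. Section 5 gives the lower bounds, Section 6 establishes (2), and Section 7 finds the exact constants. Section 8 lists limitations.

## 2. A MOMENT IDENTITY FOR THE CONDITIONAL COVARIANCE

We observe $n\ge3$ independent copies of $(\mathbf X,\mathbf Y)$, with $p\ge 2$. A prime on a random vector denotes another independent copy. We write $\|\cdot\|_s$ for the $L_s$ norm of a random variable, and $\|\cdot\|$ for $\|\cdot\|_2$. Entrywise norms of vectors and matrices are written $|\cdot|_1$, $|\cdot|_F$, and $|\cdot|_\infty$.

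**Definition 1.** Let (1) hold, where $\mathbf X=(\mathbf X^1,\ldots,\mathbf X^m)$ consists of independent blocks. We consider two models.

- *Model P.* Each $\mathbf X^c$ has coordinates in $[-1,1]$ and the same law as $-\mathbf X^c$. Each component $f^a$ of $\mathbf f$ is a polynomial of degree at most $r$. Put $\xi_c=\pm1$ if $\mathbf X^c=\pm\mathbf 1$, and $\xi_c=0$ otherwise. Put $d=r$.
- *Model A.* Each $\mathbf X^c$ takes values in an arbitrary space with a designated point $\mathbf x_0^c$. Each $f^a$ is a sum of square-integrable functions of at most $r$ blocks. Put $\xi_c=I(\mathbf X^c=\mathbf x_0^c)$ and $d=2r-1$.

In both models, $\pi_c=\mathbb P(\xi_c\ne0)$ lies in $[\pi_0,1-\pi_0]$ for a constant $\pi_0>0$.

In a cross the blocks are chromosomes. Genotypes are coded $\pm1$ in a backcross and $-1,0,1$ in an intercross. Independence and symmetry are then Mendel's laws, and $\xi_c\neq0$ means that chromosome $c$ has the same code, $1$ or $-1$, along its whole length. Dependence within a chromosome is otherwise unrestricted.

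The functions in Model P form the reproducing kernel Hilbert space of the polynomial kernel, with no bound on the norm. Model A assumes no smoothness, and it applies to any independent covariates that each have an atom.

Define
$$u_c=\xi_c^2/\pi_c-1,\qquad v_c=\xi_c/\pi_c.$$
For $T\subseteq\{1,\ldots,m\}$ write $u_T=\prod_{c\in T}u_c$, and similarly for other products. Let

$$w(\mathbf x)=\sum_{|T|\le d}u_T(\mathbf x). \tag{3}$$

In Model P, let

$$M(\mathbf x,\mathbf x')=\sum_{|S|\le r}\psi_S(\mathbf x)\psi_S(\mathbf x'),\qquad \psi_S=v_S\sum_{T\cap S=\emptyset,\ |S|+2|T|\le r}u_T. \tag{4}$$

In Model A, let

$$M(\mathbf x,\mathbf x')=\sum_{|S|\le r,\ |T|\le r,\ |S\cup T|<2r}u_S(\mathbf x)u_T(\mathbf x'). \tag{5}$$

For additive effects in Model P, these reduce to $w=1+\sum_cu_c$ and $M=1+\sum_cv_c(\mathbf x)v_c(\mathbf x')$.

**Theorem 1.** In either model,

$$\boldsymbol\Sigma=\mathbb E[w(\mathbf X)\mathbf Y\mathbf Y^{\mathsf T}]-\mathbb E[M(\mathbf X,\mathbf X')\mathbf Y\mathbf Y'^{\mathsf T}]. \tag{6}$$

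*Proof.* Since $\mathbb Ew=1$, it suffices to show that

$$\mathbb E(wfg)=\mathbb E[M(\mathbf X,\mathbf X')f(\mathbf X)g(\mathbf X')] \tag{7}$$

for any two functions $f,g$ allowed by the model.

Consider Model P. For $\mathbf z\in\{-1,1\}^m$, let $F[\mathbf z]$ be the value of a function $F$ at $(z_1\mathbf 1,\ldots,z_m\mathbf 1)$. Because $1+u_c+z_cv_c=I(\xi_c=z_c)/\mathbb P(\xi_c=z_c)$,

$$F[\mathbf z]=\mathbb E\Big[F\prod_c(1+u_c+z_cv_c)\Big]=\sum_{S\cap T=\emptyset}z_S\,\mathbb E(Fv_Su_T). \tag{8}$$

If $F$ is a monomial, the last expectation factors over blocks. The factor for $c\in S$ vanishes unless $F$ has odd degree in block $c$. The factor for $c\in T$ vanishes unless that degree is even and positive. So only terms with $|S|+2|T|\le\deg F$ survive.

Hence $f[\mathbf z]=\sum_Sz_S\mathbb E(f\psi_S)$, and likewise for $g$. By Parseval's identity, the average of $f[\mathbf z]g[\mathbf z]$ over $\mathbf z$ is the right side of (7). Now apply (8) to $F=fg$, which has degree at most $2r$. Averaging over $\mathbf z$ leaves only $S=\emptyset$ and $|T|\le r$, which gives the left side of (7).

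In Model A we have $F(\mathbf x_0)=\sum_T\mathbb E(Fu_T)$. Moreover, $\mathbb E(Fu_T)=0$ if $F$ does not depend on some block in $T$. Thus
$$\sum_{|T|\le2r}\mathbb E(fgu_T)=f(\mathbf x_0)g(\mathbf x_0)=\sum_{|S|\le r,\,|T|\le r}\mathbb E(fu_S)\,\mathbb E(gu_T).$$
By bilinearity, we may take $f$ and $g$ to depend on block sets $S_0$ and $T_0$ of size at most $r$. If $|S_0\cup T_0|=2r$, the terms on the left with $|T|=2r$ sum to $\mathbb E(fu_{S_0})\mathbb E(gu_{T_0})$. Otherwise they sum to zero. The same is true of the terms on the right with $|S\cup T|=2r$. Canceling these terms gives (7). ■

The genotype enters (6) only through $\xi_1,\ldots,\xi_m$. In particular, no regulating locus has to be identified.

## 3. ESTIMATING THE CONDITIONAL COVARIANCE

Fix $K\ge2$. Let $\mathcal C$ be the set of pairs $(\mathbf f,\boldsymbol\Sigma)$ in the model such that, for all $a$,
$$\|f^a\|_8\le K,\qquad \sigma_{aa}\le K,\qquad \sum_b|\theta_{ab}|\le K.$$
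Let $\mathcal C^*\subseteq\mathcal C$ be defined in the same way, with $\|f^a\|_{8\log n}\le K$. The letter $C$ denotes constants depending only on $r$, $\pi_0$, $K$, and an error probability $\alpha$ when one is specified.

For any weight $w$ and symmetric kernel $M$, put

$$\hat{\boldsymbol\Sigma}(w,M)=\frac1n\sum_iw(\mathbf X_i)\mathbf Y_i\mathbf Y_i^{\mathsf T}-\frac1{n(n-1)}\sum_{i\ne j}M(\mathbf X_i,\mathbf X_j)\mathbf Y_i\mathbf Y_j^{\mathsf T}. \tag{9}$$

Write $(Mf)(\mathbf x)=\mathbb E[M(\mathbf x,\mathbf X')f(\mathbf X')]$. By the variance formula for U-statistics, entry $(a,b)$ of (9) has variance at most

$$\frac Cn\Big\{\|wY^aY^b\|^2+\|Y^aMf^b\|^2+\|Y^bMf^a\|^2\Big\}+\frac C{n^2}\|MY^aY'^b\|^2. \tag{10}$$

We also use hypercontractivity (O'Donnell 2014, chap. 10). Take independent finitely valued variables, each of whose values has probability at least $\beta$. If $F$ is a sum of functions of at most $k$ of them, then

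$$\|F\|_4\le(9/\beta)^{k/4}\|F\|. \tag{11}$$

The estimator $\hat{\boldsymbol\Sigma}$ is computed in three steps, none of which uses the law of $\mathbf X$.

1. Among the first $n_0=\lfloor n/2\rfloor$ individuals, count the number $n_c$ with $\xi_c\ne0$. Form $\hat w$ and $\hat M$ by replacing $1/\pi_c$ with $\hat g_c=(n_0+1)/(n_c+1)$.
2. Divide the other individuals into $J=\lceil8\log(2p^2/\alpha)\rceil$ groups of equal size, discarding any remainder.
3. Compute (9) with $(\hat w,\hat M)$ in each group, and take the entrywise median.

**Theorem 2.** In either model, there is a $C$ such that, if $n\ge Cm^d\log p$ and $(\mathbf f,\boldsymbol\Sigma)\in\mathcal C$, then with probability at least $1-\alpha$,

$$|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma|_\infty\le\lambda_n:=C(m^d\log p/n)^{1/2}. \tag{12}$$

*Proof.* Call the products $v_Su_T$ with $S\cap T=\emptyset$ *basic*, allowing only $S=\emptyset$ in Model A. Distinct basic functions are orthogonal. The weight $w$ is a sum of at most $Cm^d$ bounded basic functions. The kernel $M$ is a sum of at most $Cm^d$ distinct products $\phi(\mathbf x)\phi'(\mathbf x')$ of bounded basic functions. For (4), this count holds because the index sets $S,T,T'$ of a term satisfy $|S|+|T|+|T'|\le r$. Therefore

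$$\|w\|^2+\|M\|^2\le Cm^d. \tag{13}$$

We next bound the effect of step 1. Binomial calculations give
$$\mathbb E\hat g_c=\{1-(1-\pi_c)^{n_0+1}\}/\pi_c,\qquad \mathbb E\hat g_c^2\le\pi_c^{-2}+3\pi_c^{-3}/n_0.$$
So the variables $\tilde g_c=\hat g_c/(\pi_c\mathbb E\hat g_c)$ are independent, with mean $1/\pi_c$ and variance at most $C/n$. Using them in place of $\hat g_c$ changes $\hat w$ and $\hat M$ uniformly by at most $Cn^{C}(1-\pi_0)^{n/2}\le C/n$.

For a basic $\phi$, let $\tilde\phi$ be its version built from the $\tilde g_c$, and let $\Delta_\phi=\tilde\phi-\phi$. Work under the joint law of the $\tilde g_c$ and a fresh $\mathbf X$. The factors $u_c$ and $\tilde u_c$ are centered. In Model P they are also even, while $v_c$ and $\tilde v_c$ are odd. Hence the $\Delta_\phi$ are orthogonal. Telescoping the product gives $\mathbb E\Delta_\phi^2\le C/n$. It follows that $\mathbb E\|\tilde w-w\|^2\le Cm^d/n$.

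Similarly, $\tilde M-M$ splits into three sums, with terms $\Delta_\phi\otimes\phi'$, $\phi\otimes\Delta_{\phi'}$, and $\Delta_\phi\otimes\Delta_{\phi'}$. The first two sums have orthogonal terms, so their expected squared norms are at most $Cm^d/n$. The third has expected norm at most $\sum\mathbb E(\|\Delta_\phi\|\|\Delta_{\phi'}\|)\le Cm^d/n$. By Markov's inequality, with probability at least $1-\alpha/2$,

$$\|\hat w-w\|+\|\hat M-M\|\le C(m^d/n)^{1/2}. \tag{14}$$

Condition on a first half of the sample satisfying (14). By Theorem 1 and the Cauchy–Schwarz inequality, each group estimate has bias at most $C(m^d/n)^{1/2}$.

Inequality (11) applies to $\hat w$, $\hat M$, and $\hat Mf^a$ as functions of the variables $\xi_c,\xi'_c$. By (13) and (14), their $L_4$ norms are at most $Cm^{d/2}$. Since $\|Y^a\|_8\le C$, Hölder's inequality and (10) bound the variance of a group estimate by $Cm^dJ/n$.

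Each group estimate is within two standard deviations of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-J/8}$. A union bound over the $p^2$ entries gives (12). ■

## 4. RECOVERING THE GRAPH

We pass from $\hat{\boldsymbol\Sigma}$ to $\boldsymbol\Theta$ by the linear program of Cai, Liu, and Luo (2011). Let $\mathbf e_b$ be the $b$th unit vector, and let $\tilde{\boldsymbol\theta}_b$ minimize $|\boldsymbol\theta|_1$ subject to $|\hat{\boldsymbol\Sigma}\boldsymbol\theta-\mathbf e_b|_\infty\le K\lambda_n$. Form $\hat{\boldsymbol\Theta}$ from these columns, setting to zero all entries of size at most $2K^2\lambda_n$. Let $\hat E$ be its off-diagonal support.

**Corollary 1.** On the event (12), we have $\hat E\subseteq E$ and
$$|\hat{\boldsymbol\Theta}-\boldsymbol\Theta|_\infty\le4K^2\lambda_n,\qquad |\hat{\boldsymbol\Theta}-\boldsymbol\Theta|_F\le4K^2\lambda_n(p+|E|)^{1/2}.$$
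If every edge has $|\theta_{ab}|>4K^2\lambda_n$, then $\hat E=E$.

*Proof.* The true column $\boldsymbol\theta_b$ is feasible, so $|\tilde{\boldsymbol\theta}_b|_1\le K$. Hence $|\boldsymbol\Sigma\tilde{\boldsymbol\theta}_b-\mathbf e_b|_\infty\le2K\lambda_n$. Multiplying by $\boldsymbol\Theta$ gives $|\tilde{\boldsymbol\theta}_b-\boldsymbol\theta_b|_\infty\le2K^2\lambda_n$. All the claims follow from the choice of threshold. ■

For a given species $m$ is fixed. The Frobenius rate is then the one that Li, Chun, and Zhao (2012, Theorem 6) state for a fixed number of markers, but it now holds uniformly in $q$.

## 5. LOWER BOUNDS

**Definition 2.** A *regular cross* has $m\ge r$ independent and identically distributed blocks $\mathbf X^c\in\{-1,1\}^h$, with $h\ge2$ and $q=mh$. The first marker $X_1^c$ is a fair sign. It is independent of the crossover indicators $Z_l^c=I(X^c_{l+1}\ne X^c_l)$, which follow one of two laws:

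- (H) *Haldane's model*: they are independent Bernoulli variables with a common mean $\vartheta$.
- (I) *Complete interference*: at most one of them is nonzero, and its position is uniform.

The probability $\pi$ that a block has no crossover lies in $[2\pi_0,1-\pi_0]$. For Model A, the designated point is $\mathbf 1$.

Define $\rho_n$ by (2) in Model P, and by $\rho_n^2=\min(m^d/n,\,q/n^2)$ in Model A. Then $\rho_n^2\asymp m^d/n$ whenever $q\ge mn$ in Model P, or $q\ge m^dn$ in Model A.

**Theorem 3.** Consider either model in a regular cross with known law. Suppose that $\rho_n(\log p)^{1/2}\le(\log np)^{-r-1}$. There is a $\gamma=\gamma(r,\pi_0)>0$ such that the following hold with $\theta_n=\gamma\rho_n(\log p)^{1/2}$.

1. Every estimator of $E$ errs with probability at least $1/4$ at some member of $\mathcal C^*$ whose edges all have $|\theta_{ab}|\ge\theta_n$.
2. Every estimator of $\boldsymbol\Sigma$ or $\boldsymbol\Theta$ has $|\cdot|_\infty$ error at least $\theta_n/2$, with probability at least $1/4$, at some member of $\mathcal C^*$.

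Thus Theorem 2 and Corollary 1 are optimal for dense maps, jointly in $n$, $m$, and $p$. The proof uses random effects whose variances differ by nearly a constant, and which are nearly uncorrelated across individuals.

**Lemma 1.** Let $g_0,g_1$ be centered Gaussian random functions with values in the function space of the model. Let $\kappa_0,\kappa_1$ be their covariance kernels, and put $\kappa=\kappa_1-\kappa_0$. Suppose that $\|\kappa_j(\mathbf X,\mathbf X)\|_t\le(Ct)^r$ for $j=0,1$ and all $t\ge1$, and that

$$n\|\kappa(\mathbf X,\mathbf X)-1\|^2+n^2\|\kappa(\mathbf X,\mathbf X')\|^2\le C/\rho_n^2. \tag{15}$$

Then the conclusions of Theorem 3 hold.

*Proof.* Put $\delta=4\theta_n$, which is at most 1 for small $\gamma$. Form $p_0=\lfloor p/2\rfloor$ independent pairs of genes, and let any remaining gene be standard normal. Write each pair as $(U+V,U-V)/\sqrt2$, where $V$ is an independent standard normal variable. The variable $U$ has one of two types:
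$$\text{null: }\ U=\sqrt\delta\,g_1(\mathbf X)+N(0,1),\qquad \text{edge: }\ U=\sqrt\delta\,g_0(\mathbf X)+N(0,1+\delta).$$
Each pair has its own independent copy of the random function.

A null pair has identity conditional covariance. An edge pair has off-diagonal covariance $\delta/2$ and off-diagonal precision $-\delta/(2+2\delta)$, which is at least $\theta_n$ in size. Both types meet the conditions on $\boldsymbol\Sigma$ in $\mathcal C^*$.

Let $\mathbb P_0$ be the law of the data when all pairs are null, and $\mathbb P_j$ the law when only pair $j$ is an edge. Given the genotypes, $(U_1,\ldots,U_n)$ is centered normal. Its covariance is $\mathbf C_1=\mathbf I+\delta\mathbf K_1$ for a null pair and $\mathbf C_0=(1+\delta)\mathbf I+\delta\mathbf K_0$ for an edge pair, where $\mathbf K_j$ is the Gram matrix of $\kappa_j$.

Let $\mathbf D=\mathbf C_1-\mathbf C_0$. Both covariances dominate $\mathbf I$, so the sum of the two Kullback–Leibler divergences between these normal laws is
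$$\tfrac12\operatorname{tr}(\mathbf C_0^{-1}\mathbf D\mathbf C_1^{-1}\mathbf D)\le\tfrac12|\mathbf D|_F^2.$$
Averaging over genotypes and using (15), we get $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le C\gamma^2\log p$. For small $\gamma$, every rule for choosing among $\mathbb P_0,\ldots,\mathbb P_{p_0}$ therefore errs with probability at least $0.4$ under one of them. This follows from Fano's inequality if $p_0\ge3$, and from Pinsker's inequality otherwise.

It remains to check that the random effects belong to the class. Put $t=8\log np$. For small $\gamma$,
$$\mathbb E\|f^a\|_t^t\le\{\delta t(Ct)^r\}^{t/2}\le e^{-t}.$$
So all $\|f^a\|_t\le1$ except with probability $pe^{-t}<0.1$. Hence the rule errs with probability at least $0.3$ at some member of $\mathcal C^*$. Knowing $E$ identifies $j$, and so does knowing either matrix with error below $\theta_n/2$. ■

*Proof of Theorem 3.* Let $\mathbf D^c$ be the vector with entries $(X^c_{l+1}-X^c_l)/2$. Its squared length $N_c$ is the number of crossovers. Under both laws, $\mu=\mathbb EN_c$ is bounded away from zero and infinity, and $\|N_c\|_t\le Ct$. The matrix $\mathbb E(\mathbf D^c\mathbf D^{c\mathsf T})$ has diagonal entries $O(1/h)$ and other entries $O(1/h^2)$. Thus

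$$\mathbb E\langle\mathbf D^c,\mathbf D'^c\rangle^2=|\mathbb E(\mathbf D^c\mathbf D^{c\mathsf T})|_F^2\le C/h. \tag{16}$$

*Model P.* For $1\le j\le r$, let $\kappa^{(j)}(\mathbf X,\mathbf X')$ be the average, over disjoint $S,T$ with $|S|=j$ and $|T|=r-j$, of
$$\prod_{c\in S}\mu^{-1}\langle\mathbf D^c,\mathbf D'^c\rangle\prod_{c\in T}X_1^cX_1'^c .$$
This is the covariance kernel of a Gaussian random polynomial of degree $r$. By symmetry, terms with different $S\cup T$ are orthogonal. So (16) gives
$$\|\kappa^{(j)}(\mathbf X,\mathbf X')\|^2\le Cm^{-r}h^{-j}.$$
Let $R_i$ be the average of $\prod_{c\in S}(N_c/\mu-1)$ over $|S|=i$. Then $R_0=1$, $\|R_i\|^2\le Cm^{-i}$, and
$$\kappa^{(j)}(\mathbf X,\mathbf X)=\sum_{i=0}^r\binom jiR_i .$$

Fix $1\le k\le r$. By Lagrange interpolation there are numbers $\alpha_{r-k+1},\ldots,\alpha_r$ such that $\sum_j\alpha_jP(j)=P(0)$ for every polynomial $P$ of degree below $k$. Put $\kappa=\sum_j\alpha_j\kappa^{(j)}$. Let $\kappa_1$ collect the terms with $\alpha_j>0$, and $-\kappa_0$ the others. The moment condition of Lemma 1 holds. On the diagonal, the terms $R_1,\ldots,R_{k-1}$ cancel, so
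$$\|\kappa(\mathbf X,\mathbf X)-1\|^2\le Cm^{-k},\qquad \|\kappa(\mathbf X,\mathbf X')\|^2\le Cm^{-r}h^{-(r-k+1)}.$$
Write $A_k=m^k/n$ and $B_k=m^kq^{r-k}/n^2$. The left side of (15) is then at most $C/\min(A_k,B_{k-1})$.

Now take the least $k\ge0$ with $B_k\le A_k$. It exists because $B_r\le A_r$. If $k\ge1$, both $A_k$ and $B_{k-1}$ are at least $\rho_n^2/2$, which proves (15). If $k=0$, then $\rho_n^2\le2/n$, and (15) holds with $g_0=g_1=0$.

*Model A.* Put $\mathbf G^c=\mathbf D^cI(N_c=1)/\mathbb P(N_c=1)^{1/2}$ and $R=m^{-1}\sum_c\langle\mathbf G^c,\mathbf G^c\rangle$. Since $\mathbb P(N_c=1)\ge\pi(1-\pi)$, the variable $R$ is an average of bounded independent variables with mean 1.

The polynomial $\sum_{i=0}^{2r-2}(1-z)^i$ is positive on the real line. It therefore equals $P_1(z)^2+P_2(z)^2$ for polynomials of degree at most $r-1$. Take $\kappa_0=0$ and
$$\kappa_1(\mathbf X,\mathbf X')=\{P_1(R)P_1(R')+P_2(R)P_2(R')\}\,m^{-1}\sum_c\langle\mathbf G^c,\mathbf G'^c\rangle .$$
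This is the covariance of a Gaussian combination of the functions $G^c_lP_j(R)$. Each of these is a sum of functions of at most $r$ blocks.

On the diagonal, $\kappa_1-1=-(1-R)^{d}$. This is bounded, and Hoeffding's inequality shows that its squared norm is at most $Cm^{-d}$. Symmetry and the argument for (16) give $\|\kappa_1(\mathbf X,\mathbf X')\|^2\le C/q$. So (15) holds. ■

## 6. THE OPTIMAL RATE AT EVERY MARKER DENSITY

With fewer markers it pays to extrapolate only part of the way. The weight then removes the effects that involve many crossovers, and the U-statistic removes the rest.

**Theorem 4.** Consider Model P in a regular cross with known law. Suppose either that (I) holds, or that (H) holds and $r\le2$. There is an estimator of the form (9) such that, on $\mathcal C^*$ and for all $a,b$,
$$\mathbb P(|\hat\sigma_{ab}-\sigma_{ab}|>C\rho_n)\le1/8.$$

Together with Theorem 3, this shows that (2) gives the minimax rate for fixed $p$, in the range covered by that theorem. For the quadratic kernel and $m\le n$, the rate has five regimes:

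| Range of $q$ | up to $\sqrt n$ | $\sqrt n$ to $\sqrt{mn}$ | $\sqrt{mn}$ to $n$ | $n$ to $mn$ | above $mn$ |
|---|---|---|---|---|---|
| Order of $\rho_n^2$ | $1/n$ | $q^2/n^2$ | $m/n$ | $mq/n^2$ | $m^2/n$ |

Let $\mathcal V\subseteq L_2$ be the space of polynomials of degree at most $r$.

**Lemma 2.** Under the conditions of Theorem 4, for each $0\le k\le r$ there is a weight $w$ such that

1. $\mathbb Ew=1$ and $\|w\|_4^2\le Cm^k$;
2. the bilinear form $\mathbb E(wfg)$ on $\mathcal V$ has squared Hilbert–Schmidt norm at most $Cm^kq^{r-k}$.

*Proof.* For $k=0$ take $w=1$. For $k=r$ use (3), (7), (11), and (13). It remains to treat $0<k<r$.

*Law (I).* A block takes $2h$ values. Its functions split orthogonally into constants, odd functions, and centered even functions. Each of these spaces has dimension at most $h$. For disjoint $S,T$, let $\mathcal W_{S,T}$ be the tensor product of the odd spaces over $S$ and the centered even spaces over $T$. These products are mutually orthogonal, and $\mathcal V$ lies in their sum $\mathcal W$ over $|S|+2|T|\le r$. It suffices to bound the form on $\mathcal W$.

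Consider
$$Q_\lambda(f,g)=\mathbb E\Big[fg\prod_c\{1+(1-\lambda)u_c\}\Big].$$
On $\mathcal W_{S,T}\times\mathcal W_{S',T'}$ this vanishes unless $S=S'$. It is then the tensor product, over $c\in S\cup T\cup T'$, of the one-block forms
$$\lambda\,\mathbb E(\phi\phi')+(1-\lambda)\,\phi(\mathbf 1)\phi'(\mathbf 1).$$
The form $\mathbb E(\phi\phi')$ has squared Hilbert–Schmidt norm at most $h$. The form $\phi(\mathbf 1)\phi'(\mathbf 1)$ has rank one and norm at most $1/\pi$. Because $|S|+|T|+|T'|\le r$, there are at most $r$ factors and at most $Cm^r$ triples $(S,T,T')$. Consequently
$$Q_\lambda=\sum_{j=0}^r\lambda^jG_j,\qquad \|G_j\|_{\mathrm{HS}}^2\le Cm^rh^j.$$

Comparing coefficients of $(1-\lambda)^i$ gives $\sum_{|T|=i}\mathbb E(u_Tfg)=(-1)^i\sum_j\binom jiG_j(f,g)$. Take
$$w=\binom rk^{-1}\sum_{|T|\le k}\binom{r-|T|}{k-|T|}u_T .$$
Inclusion–exclusion gives $\sum_i(-1)^i\binom ji\binom{r-i}{k-i}=\binom{r-j}k$. Hence
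$$\mathbb E(wfg)=\binom rk^{-1}\sum_{j\le r-k}\binom{r-j}kG_j(f,g).$$
Since $m^rh^{r-k}=m^kq^{r-k}$, this proves part 2. Part 1 follows from orthogonality and (11).

*Law (H), with $r=2$ and $k=1$.* If $\vartheta>1/4$, then $h\le C$ and $w=1$ works. Otherwise let $N=\sum_cN_c$ and
$$w=1-(N-\mathbb EN)/(2-4\vartheta).$$
This weight satisfies part 1.

List, in order along the genome, the $q$ linear functions $\chi_l$ of the following two kinds: the initial signs $X_1^c$, and the innovations $X_j^c(Z_j^c-\vartheta)/\{\vartheta(1-\vartheta)\}^{1/2}$. Given its predecessors, each has mean 0 and variance 1. So the products $\chi_T$ are orthonormal. By a dimension count, those with $|T|\le2$ form a basis of $\mathcal V$. In this basis the form has entries $\mathbb E(w\chi_{T\triangle T'}\chi_{T\cap T'}^2)$.

For an initial sign, $\chi_l^2=1$. For an innovation, $\chi_l^2$ is a probability density that changes the mean of one crossover indicator from $\vartheta$ to $1-\vartheta$. Products not containing $\chi_l$ remain orthonormal under this change. By Bessel's inequality, the squared entries with $T\cap T'=\{l\}$ sum to at most $C\,\mathbb E(\chi_l^2w^2)\le Cm$. The same bound holds for $T\cap T'=\emptyset$. Together these entries contribute at most $Cmq$.

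There remain the entries with $T=T'$ of size 2. If both members are innovations, the change of measure raises $\mathbb EN$ by $2-4\vartheta$, so the entry is zero. There are at most $mq$ others, and each is at most 1 in size. ■

*Proof of Theorem 4.* Choose $k$ to attain (2), and take $w$ from Lemma 2. Let $M\in\mathcal V\otimes\mathcal V$ represent the form $\mathbb E(wfg)$. Then (7) holds and $\|M\|^2\le Cm^kq^{r-k}$. Also, $Mf^a$ is the projection of $wf^a$ onto $\mathcal V$, so $\|Mf^a\|\le Cm^{k/2}$.

Put $\bar f^a=f^aI(|f^a|\le eK)$. On $\mathcal C^*$ we have $\mathbb P(f^a\ne\bar f^a)\le n^{-8}$, and hence $\|f^a-\bar f^a\|_4\le K/n$. Replacing $f^a,f^b$ by $\bar f^a,\bar f^b$ in (1) changes $\hat\sigma_{ab}$ with probability at most $2n^{-7}$.

After this replacement, the bias is at most $C(\|w\|+\|M\|)/n$, and $\|M\bar f^a\|\le Cm^{k/2}+C\|M\|/n$. The effects are now bounded and the noise is independent of $\mathbf X$. So (10) is at most $C(m^k/n+\|M\|^2/n^2)\le C\rho_n^2$. Chebyshev's inequality completes the proof. ■

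## 7. ASYMPTOTIC DISTRIBUTION AND THE EXACT COST OF CONDITIONING

We now fix $m$ and $p$ and let every locus be typed. Chromosome $c$ is a right-continuous path $X^c(t)\in\{-1,1\}$, $0\le t\le\ell_c$. It starts from an independent fair sign and changes sign at each of its $N_c$ crossovers. Under (H), the crossovers form a Poisson process of rate 1. Under (I), there is one uniformly placed crossover with probability $\ell_c\in(0,1)$, and none otherwise. The law is known, and $L=\sum_c\ell_c$ is the genome length in Morgans.

In this section $\mathcal V$ is the $L_2$ closure of the polynomials of degree at most $r$ in finitely many loci. Let $\mathcal F=\{f\in\mathcal V:\|f\|_8\le K\}$, and define

$$\nu=\sum_{|S|\le r}\prod_{c\in S}\frac{(\mathbb EN_c)^2}{\operatorname{var}N_c}. \tag{17}$$

Under (H) with $r=1$, we have $\nu=1+L$. Under (I), the factors in (17) are $\ell_c/(1-\ell_c)$.

**Theorem 5.** Suppose that (H) holds with $r=1$, or that (I) holds with any $r$. Fix a positive-definite $\boldsymbol\Sigma_0$ and functions $f_0^a\in\mathcal V$ with $\|f_0^a\|_8<K$. Let $G\sim N(0,\nu(\sigma_{0,aa}\sigma_{0,bb}+\sigma_{0,ab}^2))$.

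1. There are an estimator $\check{\boldsymbol\Sigma}$ and a weight $w$ with $\mathbb Ew^2=\nu$, neither depending on $(\mathbf f_0,\boldsymbol\Sigma_0)$, with the following property. Along any sequence of parameters with $\boldsymbol\Sigma_n\to\boldsymbol\Sigma_0$, $f_n^a\in\mathcal F$, and $\|f_n^a-f_0^a\|\to0$,
$$\check{\boldsymbol\Sigma}=\boldsymbol\Sigma_n+\frac1n\sum_iw(\mathbf X_i)(\boldsymbol\varepsilon_i\boldsymbol\varepsilon_i^{\mathsf T}-\boldsymbol\Sigma_n)+o_P(n^{-1/2}). \tag{18}$$
In particular, $\sqrt n(\check\sigma_{ab}-\sigma_{n,ab})$ converges in distribution to $G$.
2. For every estimator $\hat\sigma_{ab}$ and all $\eta,A>0$,
$$\liminf_{n\to\infty}\ \sup\ \mathbb E\min\{A,\,n(\hat\sigma_{ab}-\sigma_{ab})^2\}\ge\mathbb E\min(A,G^2).$$
The supremum is over $|\boldsymbol\Sigma-\boldsymbol\Sigma_0|_\infty\le\eta$ and over effects in $\mathcal F$ with $\max_a\|f^a-f_0^a\|_8\le\eta$.

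*Proof.* *Part 1.* We first find a weight $w$ and a bounded kernel $M$ satisfying (7) on $\mathcal V$. The weight will have all moments finite, with $\mathbb Ew=1$ and $\mathbb Ew^2=\nu$.

Under (I), use (3) and (4) with $\pi_c=1-\ell_c$. The proof of Theorem 1 applies without change, and (7) extends to $\mathcal V$ by continuity.

Under (H), take $w=1+L-N$, where $N=\sum_cN_c$. Let $\tau$ range over the crossovers of chromosome $c$. Since $X^c(t)=X^c(0)+2\sum_{\tau\le t}X^c(\tau)$, a linear function of finitely many loci has the form
$$f=\beta_0+\sum_c\Big\{\beta_cX^c(0)+\sum_\tau g_c(\tau)X^c(\tau)\Big\},$$
with step functions $g_c$. If the crossover rate is $\lambda$, the Mecke formula for Poisson processes gives
$$\mathbb E_\lambda f^2=\beta_0^2+\sum_c\Big\{\beta_c^2+\lambda\!\int\! g_c^2-2\lambda\beta_c\!\int\! g_c(t)e^{-2\lambda t}dt-\lambda^2\!\iint\! g_c(s)g_c(t)e^{-2\lambda|s-t|}ds\,dt\Big\}.$$

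The score for $\lambda$ at 1 is $N-L$. So $\mathbb E(wf^2)$ is obtained by applying $1-\partial/\partial\lambda$ at $\lambda=1$. This removes the term $\lambda\int g_c^2$, and leaves a quadratic form in $(\beta,g)$ with a bounded kernel. Moreover, for bounded $\phi$,
$$\beta_0=e^L\,\mathbb E[fI(N=0)],\qquad \beta_c=e^L\,\mathbb E[fX^c(0)I(N=0)],$$
$$\int\phi(t)\{\beta_c-g_c(t)\}dt=e^L\,\mathbb E[fX^c(0)\phi(\tau)I(N=N_c=1)].$$
Substituting these expressions and polarizing yields (7) with a bounded symmetric $M$.

The same expressions bound $\sum_{c\ge 0}\beta_c^2+\sum_c\int g_c^2$ by a constant times $\|f\|^2$. By the Cauchy–Schwarz inequality and the Mecke formula, $\mathbb E(|w|f^2)$ then has a bound of the same kind. So (7) extends to $\mathcal V$.

Now set aside $\lfloor\sqrt n\rfloor$ individuals. From them, estimate each $f^a$ by an orthogonal series in a basis of $\mathcal V$ made of bounded functions. Let the number of terms tend to infinity slowly enough that the total variance tends to zero. Project the result in $L_2$ onto the closed convex set $\mathcal F$, obtaining $\hat f^a$. The error $\Delta^a=f_n^a-\hat f^a$ lies in $\mathcal V$. It satisfies $\|\Delta^a\|=o_P(1)$ and $\|\Delta^a\|_8\le2K$, and hence $\|\Delta^a\|_6=o_P(1)$.

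For the other individuals, compute (9) from the residuals $\mathbf Y_i-\hat{\mathbf f}(\mathbf X_i)$. Divide it by the sample mean $\bar w$ of the weights to obtain $\check{\boldsymbol\Sigma}$. Then $\bar w(\check{\boldsymbol\Sigma}-\boldsymbol\Sigma_n)$ is the sample mean of $w(\boldsymbol\varepsilon\boldsymbol\varepsilon^{\mathsf T}-\boldsymbol\Sigma_n)$ plus a remainder.

Given $\hat{\mathbf f}$, the remainder has mean zero by (7). As in (10), its entries have variance of order $\max_a\|\Delta^a\|_6^2/n+1/n^2$. Since $\bar w\to1$ in probability, and only $o(n)$ individuals were set aside, (18) follows.

*Part 2.* Write $N_S=\prod_{c\in S}N_c$. Consider the auxiliary parametric model

$$\mathbf Y\mid\mathbf X\sim N\Big(\mathbf f_0(\mathbf X),\ \sum_{|S|\le r}N_S\boldsymbol\Psi_S\Big),\qquad \boldsymbol\Psi_\emptyset=\boldsymbol\Sigma. \tag{19}$$

We take its parameter near the point where $\boldsymbol\Psi_\emptyset=\boldsymbol\Sigma_0$ and $\boldsymbol\Psi_S=\epsilon\boldsymbol\Sigma_0$ for $S\ne\emptyset$. For small $\epsilon>0$, we claim that each such law is a limit of mixtures of the laws in the supremum, all with the same $\boldsymbol\Sigma$.

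Cut each chromosome into $h$ equal intervals, and let $D_l^c$ be half the increment of $X^c$ over interval $l$. Take
$$\mathbf f=\mathbf f_0+\sum_{1\le|S|\le r}\ \sum_{(l_c)_{c\in S}}\mathbf b_{S,l}\prod_{c\in S}D^c_{l_c},$$
with independent coefficients $\mathbf b_{S,l}\sim N(0,\boldsymbol\Psi_S)$. Fix $n$ and let $h\to\infty$. With probability tending to 1, no two crossovers in the sample share an interval. On that event the responses are conditionally independent and follow (19). So the mixture converges to (19) in total variation.

The random variable $\|f^a-f_0^a\|_8^8$ has mean $O(\epsilon^4)$. Its variance tends to zero by dominated convergence, because the added effects at two genotypes are independent unless both have a crossover in the same interval. For small $\epsilon$, the effects therefore satisfy the constraints with probability tending to 1. This proves the claim. Since the loss is bounded, the supremum is at least the risk under any of the laws (19) near the base point.

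Model (19) is differentiable in quadratic mean. At the base point its Fisher information is $\boldsymbol\Gamma\otimes\mathcal I_0$. Here $\mathcal I_0$ is the information for the covariance in $N(0,\boldsymbol\Sigma_0)$, and
$$\Gamma_{ST}=\mathbb E\Big[N_SN_T\Big(1+\epsilon\sum_{1\le|S'|\le r}N_{S'}\Big)^{-2}\Big].$$
The matrix $\boldsymbol\Gamma$ is positive definite and is dominated by $\boldsymbol\Gamma_0=\{\mathbb E(N_SN_T)\}$.

The entry $(\boldsymbol\Gamma_0^{-1})_{\emptyset\emptyset}$ is the squared norm of evaluation at $N_1=\cdots=N_m=0$ on the span of the $N_S$. Products of the standardized $N_c$ form an orthonormal basis of that span, so this entry equals (17). The information bound for $\sigma_{ab}$ is thus at least $\operatorname{var}G$.

Finally, we apply the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). In a model that is differentiable in quadratic mean with nonsingular information, it bounds the local maximum risk for any bowl-shaped loss from below by the risk of the normal law at the information bound. This gives part 2. ■

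By (18) and the delta method, entry $(a,b)$ of $\check{\boldsymbol\Sigma}^{-1}$ is asymptotically normal with variance $\nu(\theta_{aa}\theta_{bb}+\theta_{ab}^2)/n$. Edges can therefore be tested as in an ordinary Gaussian graphical model with sample size $n/\nu$.

The classical semiparametric information bound corresponds to $\nu=1$, because the mean and covariance are orthogonal parameters. Ritov and Bickel (1990) showed that such bounds need not be attainable. Here the rate $n^{-1/2}$ survives, and the loss is an explicit constant.

Least squares fares much worse. When every locus is typed, each individual with a crossover has a predictor of its own and is fitted exactly. Under (H), only about $ne^{-L}$ individuals contribute residuals. For a mouse backcross, with $L\approx14$, the inflation factor is about $10^6$ for least squares and about 15 for $\check{\boldsymbol\Sigma}$.

## 8. DISCUSSION

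In an experimental cross, the cost of conditioning is bounded in terms of the number and length of the chromosomes, however many markers are typed. This conclusion relies on independent chromosomes and on a conditional covariance that does not vary with the genotype. The constants in Theorem 2 deteriorate as $\pi_0\to0$, so that theorem is uninformative for populations with many generations of recombination. We have not studied finite-sample performance.

Two questions remain open under Haldane's model. For $r\ge3$ and $q<mn$, we have proved (2) only as a lower bound. For $r\ge2$, we have not determined the exact asymptotic constant.
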